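# Fixed points of mappings defined only on an intersection of convex sets: solvability and optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study demiclosed demimetric mappings that have a fixed point and can be evaluated only on an intersection $C$ of $N\ge2$ closed convex sets, each accessible through its own projection. All methods considered are deterministic. In a separable Hilbert space, if $C$ has nonempty interior in a closed affine subspace of finite codimension $j$ and is not a point, a convergent method for all such problems exists exactly when $j\le1$. In particular, the general problem is unsolvable in $\mathbb R^3$. Suppose next that a ball of radius $\rho$ in $C$ is known, with centre within distance $R$ of a fixed point. For fixed $N$ and small $\rho/R$ and $\varepsilon/R$, the optimal number of projections in $\ell^2$ for finding a point of $C$ with residual at most $\varepsilon$ has order $R^3/(\rho\varepsilon^2)$ for demimetric mappings and order $R^2/(\rho\varepsilon)$ for nonexpansive mappings. The first bound is attained by a strongly convergent method. We apply the results to systems of split mixed equilibrium problems.

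**Keywords:** Non-self mapping, Demimetric mapping, Split equilibrium problem, Strong convergence, Oracle complexity

**2020 MSC:** 47H09, 47J25, 65K15, 68Q17

## 1 Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $H$, with $C=\bigcap_iC_i\neq\emptyset$. We write $P_i$ for the projection onto $C_i$, $d_i(x)=\|x-P_ix\|$, and $B(c,\rho)$ for a closed ball.

Following Takahashi [19], a mapping $S:C\to H$ with a fixed point is *$k$-demimetric*, where $k<1$, if
$$\langle y-q,y-Sy\rangle\ge\tfrac{1-k}{2}\|y-Sy\|^2$$
for all $y\in C$ and all fixed points $q$. We work with the normalized residual $G=\frac{1-k}{2}(I-S)$.

**Definition 1.1.** Let $G:C\to H$ and $Z=\{y\in C:Gy=0\}\neq\emptyset$.

1. $G\in\mathcal D$ if $G$ is demiclosed at $0$ (that is, $y_n\rightharpoonup y$ and $Gy_n\to0$ imply $Gy=0$) and
$$\langle y-q,Gy\rangle\ge\|Gy\|^2\qquad(y\in C,\ q\in Z).\tag{1.1}$$
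2. $G\in\mathcal N$ if $\langle x-y,Gx-Gy\rangle\ge\|Gx-Gy\|^2$ for all $x,y\in C$.

The class $\mathcal D$ corresponds to demiclosed demimetric mappings, and $\mathcal N$ to nonexpansive mappings and strict pseudocontractions. Browder's demiclosedness principle gives $\mathcal N\subset\mathcal D$.

In 2023, Karahan and Ugwunnadi [7] considered $N$ split mixed equilibrium problems, the $i$-th posed on $C_i$, together with demimetric mappings $S_m:C\to H$. Their iteration is
$$\begin{cases}u_n=U_{1,n}U_{2,n}\cdots U_{N,n}x_n,\\ y_n=(1-\beta_n)u_n+\beta_n\sum_m\eta_mS_mu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)x_n+\delta y_n\big),\end{cases}\tag{1.2}$$
where $U_{i,n}$ is built from the resolvents of the $i$-th problem and takes values in $C_i$. They assert strong convergence to the common solution nearest to $u$. The attraction of (1.2) is that it never projects onto $C$. However, $u_n$ is only known to lie in $C_1$, while $S_m$ is defined only on $C$. In their numerical example $C_1=C$, so the difficulty does not appear.

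Extending $S_m$ to $H$ does not help, since the values of the extension are unavailable. This raises two questions. Can a fixed point be found at all when the mapping is available only on $C$ and the sets only one at a time? If so, at what cost?

Earlier methods avoid this situation in different ways.

- For a nonexpansive self-mapping no projection is needed, and Halpern's iteration has the optimal residual rate $O(1/n)$ [13, 16, 18].
- Colao and Marino [3] keep Mann's iteration inside $C$ for non-self mappings, assuming an inward mapping and a strictly convex set.
- Radial methods for convex minimization stay feasible by moving toward an interior point [17].
- Penalty methods over intersections [8] and sliding methods [11, 12] do not restrict evaluations to the intersection.
- Recent bounds for variational inequalities [23] concern access to the constraints through local linearizations.

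To our knowledge, none of this work answers the two questions.

We first show that solvability has a sharp threshold between codimension one and codimension two (Theorem 3.1). Consequently, no modification of (1.2) can work under the hypotheses of [7] alone.

We then assume that a ball $B(c,\rho)\subset C$ is known and that $\operatorname{dist}(c,Z)\le R$. For fixed $N\ge2$, $H=\ell^2$, $\rho\le R/8$ and $\varepsilon\le R/50$, Theorems 3.2–3.4 give the optimal orders for deterministically finding $y\in C$ with $\|Gy\|\le\varepsilon$.

| Class | Projections | Evaluations of $G$ |
|---|---|---|
| $\mathcal D$ | $R^3/(\rho\varepsilon^2)$ | $R^2/\varepsilon^2$ |
| $\mathcal N$ | $R^2/(\rho\varepsilon)$ | $R^2/\varepsilon^2$ |

Each entry is optimal for that resource taken alone. For $\mathcal D$, one strongly convergent method attains both entries. For $\mathcal N$, the method with the optimal number of projections attains the second entry up to a logarithm when $\varepsilon\le\rho$.

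Thus, for demimetric mappings, the cost $R/\rho$ of restoring feasibility is paid again for each of $R^2/\varepsilon^2$ evaluations. For nonexpansive mappings it can be shared, and the order of the number of projections is the same as if the mapping were available on all of $H$.

We use several known tools. Theorem 3.2 combines Haugazeau's half-spaces [1] with Lan's accelerated level estimate [10]. Theorem 3.3 uses the Chambolle–Pock step [2] in its proximal point form [6], inner iterations in the spirit of [11], and estimates of consecutive differences as in [18]. Its main new point is that the contraction toward $c$ can be relaxed at a speed that keeps every evaluation inside $C$. The lower bounds use a resisting oracle [15] and a chain split into odd and even links [22].

## 2 Preliminaries

A *method* is a deterministic procedure that chooses each call, and each output, by an arbitrary rule from its initial data and the earlier replies. There are two kinds of call.

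- A *projection* returns $P_ix$ for a chosen $i$ and $x\in H$.
- An *evaluation* returns $Gx$ if $x\in C$, and "undefined" otherwise.

A *sweep* consists of one projection onto each set. Our negative results allow undefined evaluations, and our algorithms never make one. An *$\varepsilon$-solution* is a point $y\in C$ with $\|Gy\|\le\varepsilon$.

For $a\in H$ and $y\in C$, put
$$H_i(a)=\{q:\langle q-P_ia,a-P_ia\rangle\le0\},\qquad H_G(y)=\{q:\langle y-q,Gy\rangle\ge\|Gy\|^2\}.$$
Then $C_i\subset H_i(a)$. For $G\in\mathcal D$ we have $Z=C\cap\bigcap_{y\in C}H_G(y)$, so $Z$ is closed and convex. The Cauchy–Schwarz inequality gives
$$q\in H_G(y)\ \Longrightarrow\ \|Gy\|\le\|y-q\|.\tag{2.1}$$
We also recall that $\frac12d_i^2$ is convex, with $1$-Lipschitz gradient $I-P_i$.

**Lemma 2.1.** Fix $u\in H$ and put $W(z)=\{q:\langle q-z,u-z\rangle\le0\}$.

(i) If $z=P_Du$ for a closed convex set $D\supset Z$, then $Z\subset W(z)$ and $\|z-u\|\le\operatorname{dist}(u,Z)$.

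(ii) If $z'\in W(z)$, then $\|z'-z\|^2\le\|z'-u\|^2-\|z-u\|^2$.

(iii) If closed convex sets $D_k$ decrease to $Z$, then $P_{D_k}u\to P_Zu$.

These facts are standard; see [1, 20]. The next observation goes back to Gubin, Polyak and Raik [5].

**Lemma 2.2.** Suppose that $B(c,\rho)\subset C$, that $d_i(x)\le\eta$ for all $i$, and that $\alpha\in[0,1]$ satisfies $(1-\alpha)\eta\le\alpha\rho$. Then $\alpha c+(1-\alpha)x\in C$.

*Proof.* If $\alpha=0$, then $\eta=0$. Otherwise the point equals
$$(1-\alpha)P_ix+\alpha\Big(c+\tfrac{1-\alpha}{\alpha}(x-P_ix)\Big),$$
a convex combination of two points of $C_i$. □

**Lemma 2.3.** Every $G\in\mathcal N$ extends to a mapping on $H$ that satisfies the inequality in Definition 1.1(2) everywhere.

*Proof.* The inequality says that $I-2G$ is nonexpansive. By the Kirszbraun–Valentine theorem [21], a nonexpansive mapping on a subset of $H$ has a nonexpansive extension to $H$. □

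## 3 Main Results

### 3.1 The threshold for solvability

We say that $C$ has *codimension $j$* if it lies in a closed affine subspace of codimension $j$ and has nonempty interior relative to that subspace.

**Theorem 3.1.** Let $H$ be separable, let $N\ge2$, and let $j$ be an integer with $0\le j<\dim H$. Consider the problems in which $G\in\mathcal D$, a point $u\in C$ is given, and $C$ has codimension $j$.

(i) If $j\le1$, there is a method without undefined evaluations whose outputs converge strongly to $P_Zu$ on every such problem.

(ii) If $j\ge2$, every method fails on some such problem with bounded sets and $G\in\mathcal N$: its outputs do not converge, even weakly, to a point of $Z$.

*Proof.* We use four steps. The first two prove (i).

**Step 1.** Let $(a_k)$ be dense in $H$. We show that the points $P_ia_k$ lying in $C$ are dense in $C$.

This is clear for $j=0$. For $j=1$, let $U$ be the interior of $C$ relative to its hyperplane, let $\nu$ be a unit normal, and fix $x\in U$. Suppose that $C_i$ has a point strictly on the $\nu$-side of the hyperplane. Since $C_i$ is convex and contains $U$, it then contains $x+t\nu$ for all small $t>0$. This cannot happen for every $i$.

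Some $C_i$ therefore lies in the opposite closed half-space. For this index, $P_i(y+t\nu)=y$ whenever $y\in U$ and $t>0$. The points $y+t\nu$ form an open set, and $U$ is dense in $C$. The claim follows.

**Step 2.** At stage $k$, compute the points $P_ia_k$, test their membership in $C$ by projections, and evaluate $G$ at those that pass. Let $D_k$ be the intersection of all sets $H_i(a_l)$, $l\le k$, and all sets $H_G(y)$ obtained so far. Output $P_{D_k}u$.

Each $D_k$ contains $Z$. If $z\notin C_i$, then $z\notin H_i(a_k)$ for $a_k$ close enough to $z$. If $z\in C\setminus Z$, choose evaluated points $y_l\to z$. Demiclosedness gives $\liminf\|Gy_l\|>0$, so $z\notin H_G(y_l)$ for large $l$ by (2.1). Hence $\bigcap_kD_k=Z$, and Lemma 2.1(iii) proves (i).

**Step 3.** For (ii), first take $H=\mathbb R^3$ and $j=2$. Put $X=[0,1]\times[-1,2]\times[-1,1]$.

For irrational $\theta\in(0,1)$ and $k\ge1$, let $[p_k,q_k]$ be the dyadic interval of length $2^{-k}$ containing $\theta$. On $X$ define
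$$f_0=0,\qquad f_k(x)=2^{-k}\max\{0,\ p_kx_1-x_2,\ x_2-q_kx_1\},\qquad f=\sup_{k\ge0}f_k.$$
We have $f_k(x)\le2^{-k}|x_2-\theta x_1|$. Thus $f$ is convex and continuous, and it vanishes exactly when $x_2=\theta x_1$. Set
$$C_1=\{x\in X:x_3\le0\},\qquad C_2=\dots=C_N=\{x\in X:x_3\ge f(x)\}.$$
Then $C=\{(t,\theta t,0):0\le t\le1\}$.

The polytopes $C^k=\{x\in X:x_3\ge\max_{l\le k}f_l(x)\}$ all belong to one countable family that does not depend on $\theta$. We claim that
$$P_2x\in\{0\}\cup\{P_{C^k}x:k\ge0\}\qquad(x\in\mathbb R^3).\tag{3.1}$$

Write $y=P_2x$. If $f(y)>0$, then $C_2$ agrees near $y$ with some $C^k$, because $f_l\to0$ uniformly. If $f(y)=0<y_3$, it agrees near $y$ with $C^0$. In both cases (3.1) follows, since a local minimizer of a convex problem is global.

It remains to consider $y\in C\setminus\{0\}$. As $\theta$ is irrational, each $f_l$ vanishes near $y$. Hence $f(y')=o(\|y'-y\|)$ as $y'\to y$ in $X$. Given $z\in C^0$, put $y^s=y+s(z-y)$. For small $s>0$, the point $y^s+f(y^s)e_3$ lies in $C_2$. Therefore
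$$\langle x-y,\ s(z-y)+o(s)\rangle\le0.$$
Letting $s\downarrow0$ shows that $y=P_{C^0}x$, which proves (3.1).

**Step 4.** Take $u=0$. For $\omega\in\{\frac12,1\}$, define
$$G_\omega x=\max\{-\tfrac14,\min\{\tfrac14,x_1-\omega\}\}\,e_1.$$
Both mappings belong to $\mathcal N$. Their zero sets in $C$ are nonempty and disjoint, and both equal $-e_1/4$ when $x_1=0$.

Fix a method. Until it evaluates at a point of $C$ with $x_1>0$, each reply lies in a countable set determined by the call alone. For projections this follows from (3.1), and for evaluations there are only two possible replies.

By induction, there is a countable set $Y$, independent of $\theta$ and $\omega$, containing every point submitted up to and including the first such evaluation. Choose an irrational $\theta$ different from $y_2/y_1$ for all $y\in Y$ with $y_1\ne0$. Then that evaluation never occurs. The method produces the same outputs for both values of $\omega$, so it fails for at least one.

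In general, write $H=\mathbb R^3\oplus H'$. Multiply all the sets by the unit ball of a fixed closed subspace of codimension $j-2$ in $H'$. Projections act separately on the two factors, and the same argument applies. □

### 3.2 An optimal strongly convergent method for demimetric mappings

From now on a ball $B(c,\rho)\subset C$ is known.

**Algorithm 1.** Choose $u\in H$ and an integer $K\ge1$, and put $x_1=u$. Given $x_n$, set $z_0=w_0=x_n$. For $k=1,\dots,K$, with $t_k=2/(k+1)$, compute
$$\begin{cases}a_k=(1-t_k)w_{k-1}+t_kz_{k-1},\\ z_k=P_{D_k}u,\quad D_k=W(x_n)\cap W(z_{k-1})\cap\bigcap_iH_i(a_k),\\ w_k=(1-t_k)w_{k-1}+t_kz_k.\end{cases}$$
Then set
$$\Delta_n=\big(\|z_K-u\|^2-\|x_n-u\|^2\big)^{1/2},\qquad \eta_n=\frac{2\Delta_n}{K},\qquad y_n=\frac{\rho w_K+\eta_nc}{\rho+\eta_n},$$
and let $x_{n+1}$ be the projection of $u$ onto $W(x_n)\cap W(z_K)\cap H_G(y_n)$.

An iteration uses $K$ sweeps and one evaluation. Each auxiliary projection involves at most $N+2$ known half-spaces.

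**Theorem 3.2.** Let $G\in\mathcal D$, $p=P_Zu$ and $R\ge\|p-u\|+\|u-c\|$. Then every $y_n$ lies in $C$, both $x_n$ and $y_n$ converge strongly to $p$, and
$$\sum_{n\ge1}\|Gy_n\|^2\le4\Big(1+\frac{R}{K\rho}\Big)^2R^2.\tag{3.2}$$
In particular, with $K=\lceil R/\rho\rceil$, an $\varepsilon$-solution is found within $\lceil16R^2/\varepsilon^2\rceil$ evaluations and $\lceil R/\rho\rceil\lceil16R^2/\varepsilon^2\rceil$ sweeps.

*Proof.* We argue by induction on $n$, assuming that $Z\subset W(x_n)$ and $\|x_n-u\|\le\|p-u\|$.

**Step 1.** By Lemma 2.1, every $D_k$ contains $Z$, and
$$\|z_k-u\|\le\|p-u\|,\qquad\|z_k-x_n\|\le\Delta_n,\qquad\sum_{k=1}^K\|z_k-z_{k-1}\|^2\le\Delta_n^2.$$
Since $w_K$ is a convex combination of the $z_k$, we have $\|w_K-x_n\|\le\Delta_n$ and $\|w_K-c\|\le R$.

**Step 2.** We show that $y_n\in C$. Fix $i$, put $\phi=\frac12d_i^2$, and let $\ell$ be its affine approximation at $a_k$. Then $\ell\le\phi$. Since $z_k\in H_i(a_k)$,
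$$\ell(z_k)=\langle a_k-P_ia_k,z_k-P_ia_k\rangle-\tfrac12d_i(a_k)^2\le0.$$
Using $w_k-a_k=t_k(z_k-z_{k-1})$, we obtain
$$\phi(w_k)\le\ell(w_k)+\tfrac12\|w_k-a_k\|^2\le(1-t_k)\phi(w_{k-1})+\tfrac12t_k^2\|z_k-z_{k-1}\|^2.$$
Multiply by $2k(k+1)$ and sum over $k$. This gives $K(K+1)d_i(w_K)^2\le4\Delta_n^2$. Hence $d_i(w_K)\le\eta_n$, and Lemma 2.2 gives $y_n\in C$.

The point $x_{n+1}$ is therefore well defined, and Lemma 2.1(i) continues the induction.

**Step 3.** Put $\Theta_n^2=\|x_{n+1}-u\|^2-\|x_n-u\|^2$. Lemma 2.1(ii) gives $\Delta_n\le\Theta_n$ and $\|x_{n+1}-x_n\|\le\Theta_n$. Moreover, $\|y_n-w_K\|\le\eta_nR/\rho$. By (2.1),
$$\|Gy_n\|\le\|y_n-x_{n+1}\|\le\|y_n-w_K\|+\|w_K-x_n\|+\|x_n-x_{n+1}\|\le2\Big(1+\frac R{K\rho}\Big)\Theta_n.$$
Since $\sum_n\Theta_n^2\le\|p-u\|^2$, (3.2) follows.

**Step 4.** We have $Gy_n\to0$ and $y_n-x_{n+1}\to0$. Thus every weak cluster point of $(x_n)$ lies in $Z$. Since $\|x_n-u\|\le\|p-u\|$, that cluster point is $p$, and $\|x_n-u\|\to\|p-u\|$. Hence $x_n\to p$ and $y_n\to p$ strongly. □

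### 3.3 Fewer projections for nonexpansive mappings

Let $\operatorname{dist}(c,Z)\le R$ and $\rho\le R$. We describe the next algorithm after translating and scaling so that $c=0$ and $R=1$. Put
$$\mu=\lceil150\sqrt N/\rho\rceil,\quad\alpha_n=\frac\mu n,\quad\tau_n=\frac n{\mu^2},\quad\sigma_n=\frac{\mu^2}{4n},\quad\lambda_n=50\alpha_n^2,\quad\nu=\frac{200}{\mu^2}.$$
For $v=(v_1,\dots,v_N)\in H^N$, write $\bar v=\frac1N\sum_iv_i$ and $\|v\|^2=\frac1N\sum_i\|v_i\|^2$. We use the corresponding inner product on $H^N$.

**Algorithm 2.** Start at $n_0=2\mu$ with $x_{n_0}=0$ and $v_{n_0}=0$. For $n>n_0$, put $\ell_n=\tau_n^{-1}+\lambda_n$ and
$$\Phi_n(x)=\frac{x-x_{n-1}}{\tau_n}+\lambda_nx+G\big((1-\alpha_n)x\big)+\bar v_{n-1}.$$
Starting from $\xi_0=x_{n-1}$, iterate
$$\xi_{j+1}=\xi_j-\frac{\Phi_n(\xi_j)}{1+\ell_n}$$
until $\|\Phi_n(\xi_j)\|\le\lambda_n/(4n)$. Set $x_n=\xi_j$ and $y_n=(1-\alpha_n)x_n$. Then make one sweep:
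$$b_{n,i}=2x_n-x_{n-1}+\frac{v_{n-1,i}}{\sigma_n},\qquad s_{n,i}=P_ib_{n,i},\qquad v_{n,i}=\frac{b_{n,i}-s_{n,i}}{\nu+\sigma_n^{-1}}.$$

The inner iteration never consults the sets. Nevertheless, all its evaluations are feasible.

**Theorem 3.3.** Let $G\in\mathcal N$, $B(c,\rho)\subset C$, $\operatorname{dist}(c,Z)\le R$ and $\rho\le R$. Algorithm 2 evaluates $G$ only on $C$. In the original scale, with $\mu=\lceil150\sqrt NR/\rho\rceil$,
$$y_n\in C,\qquad\|Gy_n\|\le\frac{8R\mu}{n}.$$
For $0<\varepsilon\le R/2$, it finds an $\varepsilon$-solution with $O\big(\sqrt NR^2/(\rho\varepsilon)\big)$ sweeps and
$$O\Big(\Big(\frac{R^2}{\varepsilon^2}+\frac{\sqrt NR^2}{\rho\varepsilon}\Big)\log\frac R\varepsilon\Big)$$
evaluations. The implied constants are absolute.

*Proof.* Normalize as above and choose $p\in Z$ with $\|p\|\le1$. Extend $G$ to $H$ by Lemma 2.3. We analyze the algorithm for this extension, and show in Step 4 that only values on $C$ are used. Throughout, $n\ge300$ and $\alpha_n\le\frac12$.

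**Step 1. The residual of the iteration.** The mapping $x\mapsto x-G((1-\alpha_n)x)$ is nonexpansive. The inner iteration is therefore a contraction with factor $(1+\ell_n)^{-1}$, and it terminates.

Put $e_n=\Phi_n(x_n)$. At $n=n_0$, put $e_n=0$, $y_n=0$ and $s_{n,i}=0$. Each $v_{n,i}$ is normal to $C_i$ at $s_{n,i}$. Define $r_n=(r_n',r_n'')\in H\times H^N$ by
$$r_n'=\lambda_nx_n+Gy_n+\bar v_n-e_n,\qquad r_{n,i}''=s_{n,i}-x_n+\nu v_{n,i}.\tag{3.3}$$
Define also the self-adjoint operator
$$M_n(x,v)=\big(x/\tau_n-\bar v,\ (v_i/\sigma_n-x)_i\big).$$
Since $\tau_n\sigma_n=\frac14$, its quadratic form lies between $\frac12$ and $\frac32$ times $\|x\|^2/\tau_n+\|v\|^2/\sigma_n$.

Let $E_n=\langle M_n^{-1}r_n,r_n\rangle$. We prove by induction that
$$E_n\le\frac{50\mu^2}{n^3}.\tag{3.4}$$
Initially $r_{n_0}=(G0,0)$ and $\|G0\|\le\|p\|\le1$. Hence $E_{n_0}\le2\tau_{n_0}=32\mu^2/n_0^3$.

**Step 2. Consequences of (3.4).** Suppose that (3.4) holds at $n$, and omit the index. Then $\tau\|r'\|^2+\sigma\|r''\|^2\le\frac32E$. Together with $\|e\|\le\lambda/(4n)$, this gives
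$$\|r'+e\|\le10\alpha^2,\qquad\|r''\|^2\le300/n^2.$$
Pair (3.3) with $(x-p,v)$. Since $\langle v_i,s_i-p\rangle\ge0$,
$$\lambda\langle x,x-p\rangle+\langle Gy,x-p\rangle+\nu\|v\|^2\le\langle r'+e,x-p\rangle+\langle r'',v\rangle.\tag{3.5}$$
We have $(1-\alpha)(x-p)=y-p+\alpha p$, so
$$\langle Gy,x-p\rangle\ge\frac{\|Gy\|^2-\alpha\|Gy\|}{1-\alpha}\ge\tfrac12\|Gy\|^2-\alpha^2.$$
The other terms of (3.5) satisfy
$$\begin{aligned}\lambda\langle x,x-p\rangle&\ge25\alpha^2\big(\|x\|^2+\|x-p\|^2-1\big),\\ \langle r'+e,x-p\rangle&\le25\alpha^2\|x-p\|^2+\alpha^2,\\ \langle r'',v\rangle&\le\tfrac\nu2\|v\|^2+\alpha^2.\end{aligned}$$
Therefore
$$25\alpha^2\|x\|^2+\tfrac12\|Gy\|^2+\tfrac\nu2\|v\|^2\le28\alpha^2.$$
In particular, $\nu\|v\|\le106/n$. Using $s_i-x=r_i''-\nu v_i$, we conclude that
$$\|x_n\|\le2,\qquad\|Gy_n\|\le8\alpha_n,\qquad d_i(x_n)\le\frac{124\sqrt N}{n}.\tag{3.6}$$

**Step 3. The induction step.** Suppose that (3.4), and hence (3.6), holds at $n-1$. Write
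$$\delta=(\delta',\delta'')=(x_n-x_{n-1},\ v_n-v_{n-1}),\qquad D=\frac{\|\delta'\|^2}{\tau_n}+\frac{\|\delta''\|^2}{\sigma_n}.$$
The update formulas say exactly that $r_n=-M_n\delta$. Thus $E_n=\langle M_n\delta,\delta\rangle$ and $\frac12D\le E_n\le\frac32D$.

Also $\langle M_{n-1}\delta,\delta\rangle\le E_n+D/(n-1)$. Young's inequality in the metric $M_{n-1}$ now gives
$$\langle r_n-r_{n-1},\delta\rangle\le-E_n+\tfrac12E_{n-1}+\tfrac12\langle M_{n-1}\delta,\delta\rangle\le\tfrac12(E_{n-1}-E_n)+\frac Dn.\tag{3.7}$$

We next bound the same quantity from below, using (3.3). The terms coupling $x$ and $v$ cancel. The terms containing $s_{n,i}-s_{n-1,i}$ are nonnegative, by monotonicity of normal cones.

For the term containing $G$, put $g=Gy_n-Gy_{n-1}$ and $\gamma=\alpha_{n-1}-\alpha_n$. Then
$$(1-\alpha_n)\delta'=y_n-y_{n-1}-\gamma x_{n-1}.$$
Since $G\in\mathcal N$ and $\|x_{n-1}\|\le2$,
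$$\langle g,\delta'\rangle\ge\frac{\|g\|^2-2\gamma\|g\|}{1-\alpha_n}\ge-2\gamma^2\ge-\frac{5\mu^2}{2n^4}.\tag{3.8}$$
The change of $\lambda_n$ and the inner errors satisfy
$$(\lambda_{n-1}-\lambda_n)\|x_{n-1}\|+\|e_n\|+\|e_{n-1}\|\le\frac{5\lambda_n}{n}.$$
Finally, $\lambda_n\|\delta'\|^2+\nu\|\delta''\|^2=50D/n$. Consequently,
$$\langle r_n-r_{n-1},\delta\rangle\ge\frac{50D}{n}-\frac{5\lambda_n}{n}\|\delta'\|-\frac{5\mu^2}{2n^4}\ge\frac{25D}{n}-\frac{1255\mu^2}{2n^4},$$
where we used $\frac{5\lambda_n}{n}\|\delta'\|\le\frac{\lambda_n}2\|\delta'\|^2+\frac{25\lambda_n}{2n^2}$.

Combine this with (3.7) and $D\ge\frac23E_n$. We obtain
$$\Big(1+\frac{32}n\Big)E_n\le E_{n-1}+\frac{1255\mu^2}{n^4}\le\frac{50\mu^2}{n^3}\Big(1+\frac4n+\frac{26}{n}\Big).$$
This proves (3.4). It also gives
$$\|x_n-x_{n-1}\|\le(2\tau_nE_n)^{1/2}\le10/n.\tag{3.9}$$

**Step 4. Feasibility and cost.** Step 3 used only one property of $x_n$, namely $\|\Phi_n(x_n)\|\le\lambda_n/(4n)$. It therefore also applies with $x_n$ replaced by the exact zero $\xi^*$ of $\Phi_n$. By (3.9),
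$$\|\xi_j-\xi^*\|\le\frac{10}{n}(1+\ell_n)^{-j}.$$
Every inner iterate is thus within $20/n$ of $x_{n-1}$, and (3.6) gives
$$d_i(\xi_j)\le\frac{124\sqrt N}{n-1}+\frac{20}n\le\frac{150\sqrt N}{n}\le\rho\alpha_n.$$
By Lemma 2.2, $(1-\alpha_n)\xi_j\in C$. All evaluations are therefore feasible, and $y_n\in C$.

The mapping $\Phi_n$ is $(1+\ell_n)$-Lipschitz, and $\log(1+\ell_n)\ge(1+\tau_n)^{-1}$. Hence iteration $n$ uses at most $3+2(1+\tau_n)\log(n/\mu)$ evaluations. By (3.6), it suffices to continue until $n=\lceil8\mu/\varepsilon\rceil$. Summing and restoring the scale proves the theorem. □

### 3.4 Lower bounds

**Theorem 3.4.** Let $H=\ell^2$, $N\ge2$, $0<\rho\le R/8$ and $0<\varepsilon\le R/50$. Suppose that a method is given $c,\rho,R$, and uses at most $n_P<\infty$ projections and $n_E<\infty$ evaluations. Suppose that it returns an $\varepsilon$-solution whenever $B(c,\rho)\subset C$, $\operatorname{dist}(c,Z)\le R$, and $G$ belongs to the stated class.

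(i) For the class $\mathcal D$, even restricted to continuous mappings, $n_P\ge R^3/(768\rho\varepsilon^2)$.

(ii) For the class $\mathcal N$, $n_P\ge R^2/(64\rho\varepsilon)$. This holds even if $G$ can be evaluated on all of $H$.

(iii) For the class $\mathcal N$, and hence for $\mathcal D$, $n_E\ge R^2/(1100\varepsilon^2)$.

*Proof.* It suffices to take $N=2$, since the remaining sets can equal $H$. Fix a unit vector $e$, put $c=(R/2)e$, and write $h=\langle x,e\rangle$.

**Step 1. The sets.** Let $T,K\ge1$ be integers. Let $v_{t,j}$, for $1\le t\le T$ and $0\le j\le K$, be orthonormal vectors orthogonal to $e$. Write $x_{t,j}=\langle x,v_{t,j}\rangle$, and define the links
$$l_{t,1}=K^{-1/2}v_{t,0}-v_{t,1},\qquad l_{t,j}=v_{t,j-1}-v_{t,j}\quad(2\le j\le K).$$
Links whose indices $j$ have the same parity are orthogonal, and each link has squared norm at most $2$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of the odd and the even links. Put
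$$\sigma=4\rho/R,\qquad\kappa=2K\sigma,\qquad C_i=\{x:\|\Pi_ix\|\le\sigma h\}.$$
Then $B(c,\rho)\subset C$. The projection onto this cone has the form $P_ix=x-a\Pi_ix+a'e$, where the scalars $a,a'$ depend only on $h$ and $\|\Pi_ix\|$.

If $x\in C$ and $x_{t,K}=0$, then
$$x_{t,0}=\sqrt K\sum_{j=1}^K\langle x,l_{t,j}\rangle\le K\big(2\|\Pi_1x\|^2+2\|\Pi_2x\|^2\big)^{1/2}\le\kappa h.\tag{3.10}$$

**Step 2. The mapping.** Put $b=(\kappa+2)\varepsilon$, and define
$$\psi_1=1,\qquad\psi_t(x)=\min\Big\{1,\ \varepsilon^{-1}\min_{s<t}(x_{s,0}-\kappa h)_+\Big\}\quad(t\ge2),$$
$$Gx=he-\sum_{t=1}^T\psi_t(x)\,(b-x_{t,0})_+\,v_{t,0}.$$
Induction on $t$ shows that
$$Z=\{x\in C:h=0\text{ and }x_{t,0}\ge b\text{ for all }t\}.$$
For $q\in Z$,
$$\langle x-q,Gx\rangle\ge h^2+\sum_t\psi_t(x)(b-x_{t,0})_+^2\ge\|Gx\|^2.$$
The mapping depends continuously on finitely many coordinates, so it is demiclosed. Thus $G\in\mathcal D$. When $T=1$, it is the residual of the projection onto $\{h=0,\ x_{1,0}\ge b\}$, so $G\in\mathcal N$.

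The point $b\sum_t\big(v_{t,0}+K^{-1/2}\sum_{j\ge1}v_{t,j}\big)$ belongs to $Z$ and has squared norm $2Tb^2$. Hence
$$Tb^2\le3R^2/8\ \Longrightarrow\ \operatorname{dist}(c,Z)\le R.\tag{3.11}$$

Let $x$ be an $\varepsilon$-solution. Then $h\le\varepsilon$. If $\psi_t(x)=1$, then $x_{t,0}\ge b-\varepsilon\ge\kappa h+\varepsilon$. Induction therefore gives $x_{T,0}>\kappa h$. By (3.10),
$$\text{every }\varepsilon\text{-solution has }x_{T,K}\ne0.\tag{3.12}$$

**Step 3. The adversary.** We choose the vectors $v_{t,j}$ in lexicographic order while the method runs. Each new vector is orthogonal to $e$, to the earlier vectors, and to all points submitted so far.

Choose $v_{1,0}$ at the start. Choose the next vector at each projection call, after the point has been submitted. Whenever $v_{t,K}$ is chosen with $t<T$, choose $v_{t+1,0}$ immediately as well.

Suppose that the last chosen vector is $v_{t,j}$, with $j<K$. A submitted point $x$ then has zero coordinates along all later vectors.

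- Its projection involves no vector beyond $v_{t,j+1}$.
- Its membership in $C$ is determined by the vectors already chosen.
- If $x\in C$, then (3.10) gives $\psi_s(x)=0$ for $s>t$. An evaluation therefore needs no new vector.

All replies are thus consistent with every later choice. If $n_P<TK$, the vector $v_{T,K}$ has not been chosen when the method stops. Choose the remaining vectors orthogonal also to the output. This contradicts (3.12). Hence $n_P\ge TK$ whenever the hypothesis of (3.11) holds.

For (i), take
$$K=\Big\lfloor\frac R{8\rho}\Big\rfloor,\qquad T=\Big\lfloor\frac{R^2}{24\varepsilon^2}\Big\rfloor.$$
Then $\kappa\le1$ and $b\le3\varepsilon$, so (3.11) applies. Also $TK\ge R^3/(768\rho\varepsilon^2)$.

For (ii), take $T=1$ and $K=\lfloor R^2/(32\rho\varepsilon)\rfloor$. Then $b\le R/4+2\varepsilon\le R/2$, so (3.11) applies again. In this case an evaluation at any point of $H$ involves only $e$ and $v_{1,0}$.

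**Step 4. Evaluations.** For (iii), fix a unit vector $f\perp e$ and put
$$C_1=C_2=\{x:|\langle x,f\rangle|\le h\}.$$
This set contains $B(c,\rho)$. Let $T=\lfloor R^2/(1100\varepsilon^2)\rfloor\ge2$ and $\beta=(1-1/T)^{1/2}$.

Take orthonormal vectors $v_1,\dots,v_{2T}$ orthogonal to $e$ and $f$, and let $\Pi$ project onto their span. On that span, let $Vv_j=v_{j+1}$ for $j<2T$, and $Vv_{2T}=0$. Put
$$q=\frac{R}{2\sqrt T}\sum_{j=1}^{2T}\beta^jv_j,\qquad Sx=q+\beta V(\Pi x-q)+\frac{\|\Pi x-q\|}{\sqrt T}\,f,\qquad G=\tfrac12(I-S).$$
The mapping $S$ is nonexpansive and fixes $q\in C$, and $\|q-c\|\le R$.

The vector $q-\beta Vq$ is a multiple of $v_1$. An adversary acting as in Step 3 therefore needs one new vector per evaluation and none per projection. If $n_E\le T$, it can make the output $x$ orthogonal to $v_{T+1},\dots,v_{2T}$. Since $\beta^{4T}\ge1/16$, this gives $\|\Pi x-q\|\ge R/8$.

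On the other hand, an $\varepsilon$-solution has $|\langle x,f\rangle|\le h\le2\varepsilon$. Hence
$$T^{-1/2}\|\Pi x-q\|=\langle x,f\rangle-2\langle Gx,f\rangle\le4\varepsilon.$$
Together these inequalities give $T\ge R^2/(1024\varepsilon^2)$, a contradiction. Thus $n_E\ge T+1$. □

## 4 Applications

We return to the system of [7]. Let $A:H\to H_2$ be a nonzero bounded linear operator into another Hilbert space. For each $i$, consider a mixed equilibrium problem on $C_i$ and another on a closed convex set $Q_i\subset H_2$.

Fix the resolvent parameter, and let $J_i:H\to C_i$ and $J_i':H_2\to Q_i$ be the resolvents. Under the assumptions of [7], they are firmly nonexpansive, and their fixed points are the solutions of the respective problems; see [4] and [7, Lemma 2.8]. We use only these properties.

Let $S_m:C\to H$ be $k$-demimetric with a common $k<1$, and let each $I-S_m$ be demiclosed at $0$. Assume that
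$$\Gamma=\{y\in C:J_iy=y,\ J_i'Ay=Ay,\ S_my=y\text{ for all }i,m\}\neq\emptyset.$$
For weights $\eta_m>0$ with sum $1$, define on $C$
$$G=\frac1{2N+1}\Big[\sum_{i=1}^N(I-J_i)+\sum_{i=1}^N\frac{A^*(I-J_i')A}{\|A\|^2}+\frac{1-k}2\sum_m\eta_m(I-S_m)\Big].\tag{4.1}$$
One evaluation of $G$ uses each operator as often as one iteration of (1.2).

**Theorem 4.1.** In this setting $G\in\mathcal D$ and $Z=\Gamma$. Moreover:

(i) If a ball $B(c,\rho)\subset C$ is known, Algorithm 1 evaluates the $S_m$ only on $C$, converges strongly to $P_\Gamma u$, and satisfies (3.2). With $K=1$, the projections $P_i$ may be replaced by the resolvents $J_i$.

(ii) If the $S_m$ are $k$-strict pseudocontractions, then $G\in\mathcal N$. Given such a ball and a bound $R\ge\max\{\rho,\operatorname{dist}(c,\Gamma)\}$, Theorem 3.3 applies.

(iii) Without a further hypothesis on the sets, no deterministic method using the resolvents, the projections, $A$, $A^*$ and the values of $S_m$ on $C$ converges to a point of $\Gamma$ on every such system. This holds already for $H=H_2=\mathbb R^3$, $N=2$, compact sets, a given point $u\in C$, and firmly nonexpansive $S_m$.

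*Proof.* For $q\in\Gamma$, each of the mappings
$$I-J_i,\qquad\|A\|^{-2}A^*(I-J_i')A,\qquad\tfrac{1-k}2(I-S_m)$$
satisfies (1.1). Its value at $y$ therefore has norm at most $\|y-q\|$, so the series in (4.1) converges. By convexity of the squared norm, $G$ satisfies (1.1) for $q\in\Gamma$.

Adding the individual inequalities also gives
$$(2N+1)\langle y-q,Gy\rangle\ge\sum_i\|y-J_iy\|^2+\sum_i\frac{\|Ay-J_i'Ay\|^2}{\|A\|^2}+\frac{(1-k)^2}4\sum_m\eta_m\|y-S_my\|^2.$$
If $y_n\rightharpoonup y$ and $Gy_n\to0$, every residual on the right tends to zero. Demiclosedness of the individual residuals gives $y\in\Gamma$. Hence $Z=\Gamma$ and $G\in\mathcal D$.

The first assertion of (i) is now Theorem 3.2. Suppose that $K=1$ and that $J_i$ replaces $P_i$. The new half-spaces contain $\Gamma$, and $w_1=z_1$. Since $z_1$ lies in these half-spaces,
$$d_i(z_1)\le\|z_1-J_ix_n\|\le\|z_1-x_n\|\le\Delta_n.$$
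This replaces Step 2 of that proof. The other steps are unchanged.

Under the assumption of (ii), each of the three displayed mappings satisfies the inequality in Definition 1.1(2). So does their convex combination $G$.

For (iii), use the sets and mappings from Steps 3 and 4 of Theorem 3.1. Take $A=I$, $Q_i=X$ and $S_m=I-G_\omega$, and let all bifunctions and convex functions be zero. For every parameter, the resolvents are then the projections onto $C_i$ and $X$, and $\Gamma$ is the zero set of $G_\omega$ in $C$. The conclusion follows from that theorem. □

**Remark 4.2.** The systems in (iii) satisfy the hypotheses of [7, Theorem 3.1]. That theorem therefore needs an additional assumption, whatever iteration is used. One option is to assume that the $S_m$ are given, with the same properties, on $C_1$. Part (i) shows that a known ball in $C$ suffices when they are given only on $C$.

## 5 Conclusion

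For a mapping available only on an intersection, the codimension of the intersection determines whether separate projections can suffice to find a fixed point. Given an interior ball, we determined the optimal orders of the numbers of projections and evaluations for deterministic methods in $\ell^2$, with $N$ fixed. Nonexpansiveness reduces the number of projections by a factor of order $R/\varepsilon$.

We have not determined the optimal dependence on $N$, or the complexity of randomized methods. For $\mathcal N$, it remains open whether both optimal counts can be attained simultaneously, in particular when $\rho<\varepsilon$. For Algorithm 2 we proved a residual bound only; strong convergence is supplied by Algorithm 1.
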